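# Implicit Bias of Gradient Flow for Linear Recurrent Networks: The Shortest Separating Prefix

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the classifier that gradient flow (GF) selects when it trains a dense linear recurrent network under exponential or logistic loss. This network is non-homogeneous, and its highest-order term reads only the first token. The strong separability condition of Cai et al. (2025) therefore cannot hold unless that token alone separates the data. We prove three results for networks of sufficient width, started from any point of an explicit open cone of initializations. First, the risk tends to zero on every separable dataset. Second, the limiting classifier ignores every token after the *shortest prefix* that separates the data, however informative the later tokens are. Third, for data in general position, the limit is a global solution of a convex margin problem that penalizes only the last token of this prefix. None of these results assumes anything about the trajectory. The same characterization holds from almost every initialization, provided that the risk vanishes and the recurrent matrix does not degenerate.

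## 1 Introduction

Many classifiers fit a given training set, and the training algorithm decides among them. For homogeneous networks, this *implicit bias* is described by margin maximization. Once the data are separated, gradient flow (GF) converges in direction to a Karush–Kuhn–Tucker (KKT) point of a margin problem (Lyu & Li, 2020; Ji & Telgarsky, 2020).

Cai et al. (2025) extended this description to non-homogeneous networks. Under a *strong separability* condition, they showed that the margin problem is that of the network's highest-order part, its *homogenization*. Their condition forces the homogenization to separate the data (see their Lemma 3.1).

Recurrent networks violate this requirement in a basic way. On a sequence $(x_1,\dots,x_T)$, a linear recurrent network outputs
$$
c^\top Bx_T+c^\top ABx_{T-1}+\dots+c^\top A^{T-1}Bx_1 .
$$
Each token enters with a different order in the parameters $(A,B,c)$, and the homogenization sees only $x_1$. As soon as a task requires a second token, lower-order terms must take part in the classification. It is then unclear which order governs training, and which margin, if any, is maximized.

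**Contributions.** We answer both questions. Let $p_*$ be the smallest $p$ such that the first $p$ tokens separate the data. Under a *positive imbalance* condition on the width and the initialization, we prove the following.

1. GF drives the risk to zero, and its limiting classifier depends only on the first $p_*$ tokens.
2. For data in general position, this classifier globally minimizes the norm of the weights on token $p_*$, subject to unit margins. The weights on earlier tokens are not penalized.
3. For the same data, the growth exponents are those of a homogeneous network of order $T-p_*+2$.

Thus GF first solves a discrete model selection problem exactly, and only then maximizes a margin. The selection favors the *oldest* tokens. It gives sample complexity independent of $T$ when the label is determined early in the sequence. It can give chance-level accuracy when the label is written in the last token.

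Almost every network of sufficient width has positive imbalance after a change of basis of its hidden state (Section 4). In Section 5, we obtain the same limit from almost every initialization, under two hypotheses on the trajectory.

**Notation.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_{\rm op}$ for the operator norm. The norm of a polynomial is that of its coefficient vector. The orthogonal projector onto a subspace $Y$ is $P_Y$, and $\mathrm{sv}_j$ is the $j$-th largest singular value. Asymptotic notation refers to $t\to\infty$ along one trajectory. We write $F\lesssim G$ if $F\le CG$ for all large $t$, where $C$ may depend on the trajectory. We write $F\asymp G$ if $F\lesssim G\lesssim F$, and $F\sim G$ if $F/G\to1$.

### 1.1 Related Works

**Homogeneous Networks.** Linear classifiers converge to the $\ell_2$ maximum margin solution (Soudry et al., 2018), and so do fully connected linear networks (Gunasekar et al., 2018; Ji & Telgarsky, 2019; 2020). Theorem 3.2 is the corresponding result for recurrent networks, with a different limit.

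**Non-homogeneous Networks.** The idea that parts of higher order are asymptotically cheaper appears in Nacson et al. (2019) and Kunin et al. (2023). In particular, Nacson et al. showed that norm-constrained minimizers for an ensemble of homogeneous models discard unnecessary shallow members. In a recurrent network all orders share the same weights, and we follow GF rather than a path of global minimizers.

The closest work is that of Katzhendler et al. (2026), who study gradient descent on a class of models that includes linear state-space models. They assume that the loss vanishes, that the direction converges, and that each margin has an integer effective degree along the trajectory. They then derive KKT conditions for an effective-degree margin problem. Their theorem covers more models than ours, as well as discrete time. Our main theorems need no hypothesis on the trajectory, compute the degree from the data, and give global optimality.

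**Linear Recurrent Networks.** Emami et al. (2021) found a bias toward short memory in the kernel regime. The late-time bias proved here points the other way. Cohen-Karlik et al. (2023) studied extrapolation in regression from balanced initializations. The conservation law that we use is known (see, e.g., Maoutsa, 2026), and imbalance has been used to prove convergence for feedforward linear networks (Min et al., 2021).

**Non-oscillation.** Do et al. (2026) proved that a gradient trajectory of a definable function enters and leaves any definable set finitely often. We rely on this theorem. It ensures that the limits in our analysis exist, and our work is to identify them.

## 2 Preliminaries

**Linear Recurrent Networks.** Fix a length $T\ge2$. The parameters are $\theta=(A,B,c)\in\mathbb R^{m\times m}\times\mathbb R^{m\times d}\times\mathbb R^m$. On an input $x=(x_1,\dots,x_T)\in(\mathbb R^d)^T$, the network computes
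$$
h_0=0,\qquad h_j=Ah_{j-1}+Bx_j,\qquad f(\theta;x)=c^\top h_T .
$$
Hence $f(\theta;x)=\sum_{k=0}^{T-1}\langle w_k,x_{T-k}\rangle$, where
$$
w_k(\theta):=B^\top (A^\top)^kc .
$$
We call $w=(w_0,\dots,w_{T-1})$ the *predictor* and $k$ the *lag*. The block $w_k$ is homogeneous of order $k+2$ in $\theta$.

**Gradient Flow.** Given sequences $x^{(i)}$ with labels $y_i\in\{\pm1\}$, $i=1,\dots,n$, define $z_i\in(\mathbb R^d)^T$ by $z_{i,k}:=y_ix^{(i)}_{T-k}$. The risk and the margin are
$$
\mathcal L(\theta):=\frac1n\sum_{i=1}^n\ell\big(\langle w(\theta),z_i\rangle\big),\qquad \alpha(\theta):=\min_i\,\langle w(\theta),z_i\rangle,
$$
where $\ell(x)=e^{-x}$ or $\ell(x)=\log(1+e^{-x})$. We study
$$
\dot\theta_t=-\nabla\mathcal L(\theta_t).\tag{GF}
$$
Solutions exist for all $t\ge0$, because $\|\theta_t-\theta_0\|^2\le t\,\mathcal L(\theta_0)$.

**Imbalance.** An invertible matrix $G$ acts by $G\cdot\theta:=(GAG^{-1},GB,G^{-\top}c)$, which leaves $w$ unchanged. Define the *imbalance*
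$$
\Lambda(\theta):=A^\top A+cc^\top-AA^\top-BB^\top .
$$
It compares the weights leaving each hidden direction with those entering it.

For symmetric $X$, the derivative of $e^{\epsilon X}\cdot\theta$ at $\epsilon=0$ is $\mathcal D_X\theta:=(XA-AX,\,XB,\,-Xc)$. The map $\mathcal D_X$ is self-adjoint, and
$$
\langle\theta,\mathcal D_X\theta\rangle=-\operatorname{tr}\big(X\Lambda(\theta)\big).\tag{1}
$$
Invariance of $\mathcal L$ gives $\langle\dot\theta_t,\mathcal D_X\theta_t\rangle=0$. Hence $\Lambda(\theta_t)$ is constant along (GF).

## 3 Implicit Bias of Gradient Flow

Our first assumption is that the network can fit the data.

**Assumption 1** (Separable data). There is $u\in(\mathbb R^d)^T$ with $\langle u,z_i\rangle>0$ for all $i$.

Let $k_*$ be the largest $k$ for which such a $u$ can be supported on the lags $k,\dots,T-1$. The shortest separating prefix has length $p_*=T-k_*$.

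Our second assumption concerns only time zero.

**Assumption 2** (Positive imbalance). The width satisfies $m>(T-1)^2$, and $\Lambda(\theta_0)$ is positive definite.

The required width does not depend on $n$ or $d$. The initialization may be arbitrarily small or large.

**Prefix Selection.** The results of this section are proved in Appendix C.

**Theorem 3.1** (Risk convergence and prefix selection). *Under Assumptions 1 and 2, we have $\mathcal L(\theta_t)\to0$. The limit $\bar w:=\lim_{t\to\infty}w(\theta_t)/\|w(\theta_t)\|$ exists, and*
$$
\bar w_k=0\qquad\text{for all }k<k_* .
$$

The tokens after position $p_*$ are discarded even if they would increase the margin by an arbitrarily large factor.

**Global Margin Maximization.** To identify $\bar w$, consider the convex problem
$$
\text{minimize }\|u_{k_*}\|\quad\text{s.t.}\quad \min_i\,\langle u,z_i\rangle\ge1,\qquad u_k=0\ \text{ for }k<k_* .\tag{P}
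$$
The blocks $u_k$ with $k>k_*$ are free, like the intercept of a support vector machine. We exclude datasets for which a shorter prefix lies on the boundary of separability.

**Assumption 3** (Non-degenerate data). No nonzero $u$ supported on the lags $k>k_*$ satisfies $\langle u,z_i\rangle\ge0$ for all $i$.

This is vacuous if $p_*=1$. It holds almost surely, for every separable labeling, if the inputs have a joint density (Appendix C.6).

**Theorem 3.2** (Global optimality and rates). *Suppose that Assumptions 1–3 hold, and let $M:=k_*+2$.*

- *The predictor $w(\theta_t)/\alpha(\theta_t)$ converges to a global minimizer of* (P).
- *The risk and the parameter norm satisfy*
$$
\mathcal L(\theta_t)=\frac1{t\,(\log t)^{2-2/M+o(1)}},\qquad \|\theta_t\|=(\log t)^{1/M+o(1)} .
$$
- *The squared norm is divided among the weights according to*
$$
\frac{\big(\|A_t\|^2,\ \|B_t\|^2,\ \|c_t\|^2\big)}{\|\theta_t\|^2}\to\frac{(k_*,\,1,\,1)}{M}.
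$$

These are the exponents of Cai et al. (2025), with the order $T+1$ of the architecture replaced by an order $M$ determined by the data.

Their strong separability condition asks that $\log(1/(n\mathcal L))$ exceed a polynomial in $\|\theta\|$ of degree at most $T$. When $p_*=1$, Theorem 3.2 gives $\log(1/\mathcal L)=\|\theta_t\|^{T+1+o(1)}$, so GF reaches that condition. When $p_*>1$, no parameter satisfies it.

**Generalization.** Prefix selection can be harmful or helpful, depending on where the signal lies.

**Corollary 3.3.** *Let the samples be i.i.d., and suppose that Assumption 2 holds.*

*(a) Let $y$ be uniform on $\{\pm1\}$, let $(x_1,\dots,x_{T-1})$ be standard Gaussian and independent of $y$, and let $x_T=y\mu$ for any fixed $\mu\in\mathbb R^d$. If $n\le d(T-1)$, then almost surely the test error of $f(\theta_t;\cdot)$ tends to $1/2$.*

*(b) Let $x$ have a density, and let $y$ be the sign of a nonzero linear function of the first $p$ tokens. With probability at least $1-\delta$, the test error of $\bar w$ is at most $C\big(dp\log(2n)+\log(1/\delta)\big)/n$, where $C$ is an absolute constant.*

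## 4 Positive Imbalance Condition

The set $\{\theta:\Lambda(\theta)\succ0\}$ is an open cone. Some restriction on the initialization is necessary, since $\theta=0$ is stationary. The following example shows that our restriction does not build in a preference for old tokens.

**Example 4.1** (Delay line). In the standard basis, let $A$ have the entries $A_{j,j+1}=\epsilon\sqrt{m-j}$ and zeros elsewhere. Let $c=(\epsilon\sqrt m,0,\dots,0)^\top$ and $B=0$. Then $\Lambda=\epsilon^2I$. The initial Jacobian of $w_k$ is of order $\epsilon^{k+1}$. For small $\epsilon$, the network therefore starts out far more sensitive to recent tokens than to old ones.

More generally, positive imbalance is only a choice of coordinates. Call $\theta$ *observable* if $c,A^\top c,\dots,(A^\top)^{m-1}c$ span $\mathbb R^m$. Almost every $\theta$ is observable.

**Proposition 4.2** (Change of basis). *For every observable $\theta$ and every $\lambda>0$, there is an invertible $G$ with $\Lambda(G\cdot\theta)=\lambda I$.*

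This change of basis preserves the initial predictor and the spectrum of $A$. The proposition is an instance of the Kempf–Ness argument (Kempf & Ness, 1979; King, 1994). We include a proof in Appendix D.

## 5 Implicit Bias from Almost Every Initialization

We now drop Assumption 2. Let $m\ge(d+2)T$, and define
$$
\eta(A):=\min\Big\{\mathrm{sv}_{(d+1)T+1}\big(\varphi(A)\big):\ \varphi\text{ a real polynomial},\ \deg\varphi\le T-2,\ \|\varphi\|=1\Big\}.
$$
This quantity is positive whenever $A$ has distinct eigenvalues. It vanishes only if some eigenvalue has multiplicity at least $m/T-d-1$.

**Theorem 5.1** (Almost every initialization). *Fix a dataset satisfying Assumption 1. For Lebesgue-almost every $\theta_0$, the following holds. If $\mathcal L(\theta_t)\to0$ and $\liminf_t\eta(A_t)>0$, then the conclusions of Theorem 3.1 hold. If Assumption 3 also holds, so do the conclusions of Theorem 3.2.*

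The proof is given in Appendix E. It shows that a trajectory with any other limit is unstable at a rate much faster than its own motion. Unlike the results of Section 3, this theorem is conditional. We do not prove that its two hypotheses hold almost surely.

## 6 Conclusion

For linear recurrent networks, the order that governs GF is determined by the data. GF selects the highest order at which the data are separable, which corresponds to the shortest separating prefix, and maximizes the associated margin globally. Removing the trajectory hypotheses from Theorem 5.1 remains open. So do extensions to discrete time, to nonlinear recurrences, and to parameterizations that constrain $A$ to be stable.

## Appendix A: O-minimal Structure

"Definable" refers to the real field with exponentiation, which is o-minimal (Wilkie, 1996). We use closure under first-order definitions, definable choice, and $C^1$ cell decomposition (van den Dries, 1998), together with the following result.

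**Theorem A.1** (Do et al., 2026, Theorem 1.1). *Let $F$ be a definable $C^1$ function on an open set $\Omega\subset\mathbb R^N$, and let $\xi:I\to\Omega$ be a $C^1$ solution of $\dot\xi=\nabla F(\xi)$ on an interval $I$. For every definable $E\subset\Omega$, the set $\xi^{-1}(E)$ is a finite union of points and intervals.*

Neither the interval nor the trajectory is assumed to be bounded.

Fix a solution $\theta_t$ of (GF). Call a function of $t$ *tame* if it equals $\Phi(t,\theta_t)$ for all large $t$, with $\Phi$ definable. Call a time-dependent subspace tame if its projector is tame. By definable choice, such a subspace has a tame orthonormal basis.

**Lemma A.2** (Tame functions). *Let $F$ and $G$ be real-valued and tame.*

*(a) $F$ is eventually $C^1$ and monotone, and $\dot F$ is tame. In particular, $F$ has a limit in $[-\infty,\infty]$. If $G>0$, then either $F=o(G)$ or $|F|\gtrsim G$.*

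*(b) If $G\to\infty$, then $\lim F/G=\lim\dot F/\dot G$.*

*(c) If $G\to\infty$ and $F$ is bounded, then $\dot F=o(\dot G/G)$.*

*Proof.* The curve $(t,\theta_t)$ is a gradient trajectory of $(\tau,\theta)\mapsto\tau-\mathcal L(\theta)$. Write $F=\Phi(t,\theta_t)$, and take a finite cell decomposition such that $\Phi$ is $C^1$ on each cell. By Theorem A.1, the curve eventually stays in one cell. There $\dot F$ is the derivative of $\Phi$ along $(1,-\nabla\mathcal L)$, so it is tame. By Theorem A.1 again, its sign is eventually constant. Applying this also to $F/G$ proves (a).

Part (b) is l'Hôpital's rule, since $\lim\dot F/\dot G$ exists by (a). Part (c) is (b) with $\log G$ in place of $G$. ∎

## Appendix B: Proof Overview

We omit the time index and write $\rho:=\|\theta\|$ and $f_i:=\langle w,z_i\rangle$. Define
$$
\nu:=\frac1n\sum_i|\ell'(f_i)|,\qquad q_i:=\frac{|\ell'(f_i)|}{n\nu},\qquad g:=\sum_iq_iz_i ,
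$$
so that $q$ is a probability vector. For $0\le j\le T-1$, let
$$
U_j:=\sum_{k=j}^{T-1}(A^\top)^{k-j}c\,g_k^\top,\qquad \sigma:=\|U_0\| .
$$
Note that $U_0=cg_0^\top+A^\top U_1$. Differentiating $\mathcal L$ gives
$$
\dot B=\nu U_0,\qquad \dot A=\nu\sum_{k=1}^{T-1}\sum_{j=0}^{k-1}(A^\top)^jc\,\big(A^{k-1-j}Bg_k\big)^\top .\tag{2}
$$
In particular, $\operatorname{rank}\dot A\le T-1$. Euler's identity gives
$$
\frac{d}{dt}\|B\|^2=\frac d{dt}\|c\|^2=2\nu\langle w,g\rangle,\qquad \frac d{dt}\|A\|^2=2\nu\sum_kk\langle w_k,g_k\rangle .\tag{3}
$$

The proofs turn on one property:
$$
\|U_j\|=o(\sigma)\qquad\text{for }j=1,\dots,T-1.\tag{$\star$}
$$
It says that shifting the error signal $g$ toward more recent tokens makes its effect on $B$ negligible. Lemma C.2 shows that $(\star)$ turns $\lim g$ into a dual certificate for (P).

Under positive imbalance, we derive $(\star)$ from observability estimates that remain uniform as $A$ diverges (Lemma C.4). The difficulty is that $A$ may diverge at several different scales. We handle this by an induction that removes either one hidden direction or the eigenvalues at the largest scale. The rank bound on $\dot A$ limits the number of dimensions lost at each step.

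For Theorem 5.1, we show instead that failure of $(\star)$ creates a strongly unstable direction.

## Appendix C: Proofs for Section 3

### C.1 Alignment

Lemmas C.1 and C.2 do not use Assumption 2.

**Lemma C.1** (Alignment and rates). *Suppose that $\mathcal L\to0$. Then $\rho^2/\|B\|^2\to\kappa$ for some $\kappa\in[2,T+1]$, and*
$$
\frac{U_0}{\sigma}-\frac B{\|B\|}\to0,\qquad \|B\|\sigma\sim\alpha,\qquad \nu\sigma\asymp\dot\rho,\tag{4}
$$
$$
\mathcal L=t^{-1}(\log t)^{-2+2/\kappa+o(1)},\qquad\rho=(\log t)^{1/\kappa+o(1)} .\tag{5}
$$

*Proof.* Since $\mathcal L\to0$, both $\alpha$ and $\rho$ tend to infinity. For either loss, $\nu\sim\mathcal L$ and $q_i\lesssim e^{-(f_i-\alpha)}$. Hence $\langle w,g\rangle=\alpha+O(1)$. Also $\tilde\alpha:=\log(1/\mathcal L)=\alpha+O(1)$.

By Lemma A.2(b), $\theta/\rho$ and $\dot\theta/\dot\rho$ converge to the same unit vector. Thus $\dot{\tilde\alpha}=\|\dot\theta\|^2/\mathcal L\sim\dot\rho^2/\mathcal L$. Lemma A.2(b) and (3) now give
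$$
\kappa:=\lim\frac{\log\tilde\alpha}{\log\rho}=\lim\frac{\rho\dot\rho}{\mathcal L\alpha},\qquad
\lim\frac{\|B\|^2}{\rho^2}=\lim\frac{\|c\|^2}{\rho^2}=\lim\frac{\mathcal L\alpha}{\rho\dot\rho}=\frac1\kappa .
$$
We have $\kappa\le T+1$ because $\alpha\lesssim\rho^{T+1}$. We have $\kappa\ge2$ because $\|B\|^2+\|c\|^2\le\rho^2$.

Consequently, $B/\rho$ and $\dot B/\dot\rho=\nu U_0/\dot\rho$ have the same nonzero limit. Together with $\langle B,U_0\rangle=\langle w,g\rangle\sim\alpha$, this proves (4).

Finally,
$$
\frac d{dt}\frac1{\mathcal L}\sim\Big(\frac{\dot\rho}{\mathcal L}\Big)^2\sim\Big(\frac{\kappa\alpha}{\rho}\Big)^2=\Big(\log\frac1{\mathcal L}\Big)^{2-2/\kappa+o(1)} .
$$
Separating variables gives the rate of $\mathcal L$. Hence $\tilde\alpha\sim\log t$, which gives the rate of $\rho$. ∎

### C.2 Identification of the Limit

**Lemma C.2** (Dual certificate). *Suppose that $\mathcal L\to0$ and that $(\star)$ holds. Then the conclusions of Theorem 3.1 hold. Under Assumption 3, so do those of Theorem 3.2.*

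*Proof.* The limits
$$
\bar w:=\lim\frac w{\|w\|},\qquad \bar g:=\lim g,\qquad \bar\alpha:=\lim\frac{\alpha}{\|w\|}=\min_i\,\langle\bar w,z_i\rangle\ge0
$$
exist by Lemma A.2. The vector $\bar g$ is a convex combination of the $z_i$. So every feasible point $u$ of (P) satisfies $\langle u,\bar g\rangle\ge1$. Therefore
$$
D:=\max\{k:\bar g_k\ne0\}\ \ge\ k_* .
$$

**Step 1: the recent lags vanish.** Put $\gamma:=\|\bar g_D\|$ and $v:=\bar g_D/\gamma$. For every $j$,
$$
B^\top U_jv=\sum_{k\ge j}\langle v,g_k\rangle\,w_{k-j}.
$$
Divide by $\|w\|$ and pass to the limit. Since $\|B\|\sigma/\|w\|\to\bar\alpha$ by (4), property $(\star)$ yields
$$
\sum_{k=j}^D\langle v,\bar g_k\rangle\,\bar w_{k-j}=0\quad(1\le j\le D),\qquad \Big\|\sum_{k=0}^D\langle v,\bar g_k\rangle\,\bar w_k\Big\|\le\bar\alpha .
$$
The equations form a triangular system with diagonal entry $\gamma$. Taking $j=D,D-1,\dots,1$ in turn, and then using the inequality, we get
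$$
\bar w_0=\dots=\bar w_{D-1}=0,\qquad \gamma\|\bar w_D\|\le\bar\alpha .\tag{6}
$$
Since $D\ge k_*$, the conclusions of Theorem 3.1 follow.

**Step 2: optimality.** Suppose that Assumption 3 holds. If $\bar\alpha=0$, then (6) makes $\bar w$ a unit vector supported on the lags $k>D\ge k_*$, with nonnegative margins. This contradicts Assumption 3, so $\bar\alpha>0$.

Thus $\bar w$ separates the data using only the lags $k\ge D$, which forces $D=k_*$. Every feasible $u$ now satisfies
$$
1\le\langle u,\bar g\rangle=\langle u_{k_*},\bar g_{k_*}\rangle\le\gamma\|u_{k_*}\| .
$$
By (6), the feasible point $\bar w/\bar\alpha=\lim w/\alpha$ has objective at most $1/\gamma$. It is therefore optimal.

**Step 3: the order.** The vectors $\bar w$ and $\bar g$ are both nonzero only at lag $k_*$, and $\langle\bar w,\bar g\rangle\ge\bar\alpha>0$. By (3) and Lemma A.2(b), $\|A\|^2/\|B\|^2\to k_*$ and $\|c\|^2/\|B\|^2\to1$. Hence $\kappa=k_*+2$, and (5) gives the rates. ∎

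### C.3 Subnetworks

In Appendices C.3–C.5, Assumption 2 is in force. Fix $\lambda>0$ with $\Lambda\succeq\lambda I$.

A *subnetwork* is a nonzero tame subspace $Y\subset\mathbb R^m$, together with a tame vector $c_Y\in Y$, such that
$$
\|(I-P_Y)Av\|^2+\langle c,v\rangle^2=\langle c_Y,v\rangle^2\qquad\text{for all }v\in Y.\tag{7}
$$
Thus $Y$ acts on the other states and on the output through a single scalar. The whole space is a subnetwork, with $c_Y=c$.

Let $A_Y:=P_YA|_Y$. For a complex polynomial $\varphi$, define
$$
N_Y(\varphi):=\|\varphi(A_Y^\top)c_Y\|,\qquad (S\varphi)(\zeta):=\frac{\varphi(\zeta)-\varphi(0)}{\zeta}.
$$

**Lemma C.3** (Properties of subnetworks). *Let $Y$ be a subnetwork, and write $P=P_Y$.*

*(a) We have $\|c_Y\|^2\ge\lambda+\|(I-P)A^\top P\|^2+\|PB\|^2$.*

*(b) Every complex eigenvalue $a$ of $A_Y$ satisfies $\sqrt\lambda\,|\varphi(a)|\le N_Y(\varphi)$ for all $\varphi$.*

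*(c) If $\dim Y\ge2$, then $Y':=Y\cap c_Y^\perp$ is a subnetwork, with $c_{Y'}=P_{Y'}A^\top c_Y/\|c_Y\|$.*

*(d) Every nonzero tame $A_Y$-invariant subspace $Z\subset Y$ is a subnetwork, with $c_Z=P_Zc_Y$. Moreover, $N_Z\le N_Y$.*

*(e) Let $r:=\|A_Y\|_{\rm op}$, and suppose that $\|c_Y\|=o(r)$. Then $A_Y$ has an eigenvalue $a$ with $|a|\sim r$. It also has a tame invariant subspace $Z$ with $\dim Z\ge\dim Y-(T-1)$ and $\|A_Z\|=o(r)$.*

*Proof.* Restrict $\Lambda\succeq\lambda I$ to $Y$ and use (7). This gives the following inequality of forms on $Y$:
$$
A_Y^\top A_Y-A_YA_Y^\top+c_Yc_Y^\top\ \succeq\ \lambda I+PA(I-P)A^\top P+PBB^\top P .\tag{8}
$$

(a) Take the trace of (8).

(b) Let $A_Yv=av$, where $v$ is a complex unit vector. Then $\|A_Y^\top v\|\ge|v^*A_Y^\top v|=|a|=\|A_Yv\|$. So (8) gives $|c_Y^\top v|^2\ge\lambda$. The claim follows from $v^\top\varphi(A_Y^\top)c_Y=\varphi(a)\,c_Y^\top v$.

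(c) For $v\in Y'$, equation (7) gives $Av\in Y$ and $\langle c,v\rangle=0$. So $(I-P_{Y'})Av$ is the component of $Av$ along $c_Y$. Its length is $|\langle c_{Y'},v\rangle|$.

(d) For $v\in Z$, invariance gives $(I-P_Z)Av=(I-P)Av$. Hence (7) holds for $Z$. Invariance also gives $\varphi(A_Z^\top)c_Z=P_Z\,\varphi(A_Y^\top)c_Y$.

(e) By (a), $r\to\infty$. Let the columns of $E$ be a tame orthonormal basis of $Y$. Put $C:=E^\top AE$ and $\bar C:=\lim C/r$, so that $\|\bar C\|_{\rm op}=1$.

Dividing (8) by $r^2$ gives $\bar C^\top\bar C-\bar C\bar C^\top\succeq0$. This matrix has trace zero, so it vanishes, and $\bar C$ is normal.

By (7) and (a), $\|AE\|+\|A^\top E\|\lesssim r$. By Lemma A.2(c), $\|\dot E\|=o(\dot r/r)$. Hence $\dot C=E^\top\dot AE+o(\dot r)$, and Lemma A.2(b) gives
$$
\bar C=\lim\ E^\top\dot AE/\dot r .
$$
By (2), $\operatorname{rank}\bar C\le T-1$.

A normal matrix of norm one has spectral radius one, which provides the eigenvalue $a$. Now fix $\delta>0$ smaller than the modulus of every nonzero eigenvalue of $\bar C$. Let $Z$ be the real spectral subspace of $A_Y$ for the eigenvalues of modulus below $\delta r$. It is tame. The corresponding spectral projector of $C/r$ converges to the orthogonal projector onto $\ker\bar C$. This gives both properties of $Z$. ∎

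### C.4 Uniform Observability

**Lemma C.4** (Uniform observability). *Let $D\ge0$, and let $Y$ be a subnetwork with $\dim Y>D(T-1)$. The following bounds hold uniformly over complex polynomials $\varphi$ of degree at most $D$:*

*(i) if $D\ge1$, then $N_Y(S\varphi)\lesssim\|P_{Y'}\varphi(A_Y^\top)c_Y\|\le N_Y(\varphi)$;*

*(ii) $|\varphi(0)|\lesssim N_Y(\varphi)$.*

*Proof.* We use induction on $D$, for all subnetworks at once. For $D=0$, we have $S\varphi=0$, and (ii) follows from $\|c_Y\|\ge\sqrt\lambda$. Let $D\ge1$.

**Step 1: proof of (i).** Put $e:=c_Y/\|c_Y\|$. For a scalar $u_0$ and $v\in Y'$,
$$
P_{Y'}A_Y^\top(u_0e+v)=u_0c_{Y'}+A_{Y'}^\top v .\tag{9}
$$
Let $u:=(S\varphi)(A_Y^\top)c_Y$. Since $\deg S\varphi\le D-1$, repeated use of (9) gives
$$
u=u_0e+\psi(A_{Y'}^\top)c_{Y'},\qquad\deg\psi\le D-2,
$$
where $\psi=0$ if $D=1$.

Set $\tilde\varphi(\zeta):=u_0+\zeta\psi(\zeta)$, which has degree at most $D-1$. Since $\varphi(A_Y^\top)c_Y=\varphi(0)c_Y+A_Y^\top u$, equation (9) gives
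$$
P_{Y'}\varphi(A_Y^\top)c_Y=\tilde\varphi(A_{Y'}^\top)c_{Y'} .
$$
We have $\dim Y'>(D-1)(T-1)$. The induction hypothesis for $Y'$ therefore gives
$$
\|u\|\le|\tilde\varphi(0)|+N_{Y'}(S\tilde\varphi)\lesssim N_{Y'}(\tilde\varphi).
$$
This is (i).

**Step 2: proof of (ii).** Let $r:=\|A_Y\|_{\rm op}$. By Lemma A.2(a), there are two cases.

*Case 1: $r\lesssim\|c_Y\|$.* By (i) and $\|c_Y\|\ge\sqrt\lambda$,
$$
|\varphi(0)|\,\|c_Y\|\le N_Y(\varphi)+rN_Y(S\varphi)\lesssim\|c_Y\|\,N_Y(\varphi).
$$

*Case 2: $\|c_Y\|=o(r)$.* Take $a$ and $Z$ from Lemma C.3(e). Then $\dim Z>(D-1)(T-1)$, and $Z$ is a subnetwork. Define
$$
K:=\operatorname{span}\{(A_Z^\top)^jc_Z:0\le j<D\},\qquad J:=P_KA_Z^\top|_K .
$$
Then $J^jc_Z=(A_Z^\top)^jc_Z$ for $j<D$, and $J^Dc_Z=P_K(A_Z^\top)^Dc_Z$. In particular, $\|\varphi(J)c_Z\|\le N_Z(\varphi)$.

Let $\chi$ be the characteristic polynomial of $J$, which has degree at most $D$. Since $\|J\|=o(|a|)$, for large $t$ we have
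$$
\|J/a\|_{\rm op}\le\tfrac12,\qquad\chi(a)\neq0,\qquad|\chi(0)|\le|\chi(a)| .
$$
Define a polynomial $\psi$ of degree at most $D-1$ by
$$
\varphi(\zeta)-\frac{\varphi(a)}{\chi(a)}\chi(\zeta)=\Big(1-\frac\zeta a\Big)\psi(\zeta).\tag{10}
$$
By the Cayley–Hamilton theorem, $\varphi(J)=(I-J/a)\psi(J)$. Therefore
$$
N_Z(\psi)=\|\psi(J)c_Z\|\le2\|\varphi(J)c_Z\|\le2N_Z(\varphi)\le2N_Y(\varphi).
$$
The induction hypothesis for $Z$ gives $|\psi(0)|\lesssim N_Y(\varphi)$. Lemma C.3(b) gives $|\varphi(a)|\lesssim N_Y(\varphi)$. Evaluating (10) at zero yields $|\varphi(0)|\le|\psi(0)|+|\varphi(a)|$, which proves (ii). ∎

### C.5 Proof of Theorems 3.1 and 3.2

By Lemma C.2, it suffices to prove that $\mathcal L\to0$ and that $(\star)$ holds. Since $m>(T-1)^2$, Lemma C.4 applies to $Y=\mathbb R^m$ with $D=T-1$. Write $N$ for $N_{\mathbb R^m}$.

**Step 1: the risk vanishes.** The coefficients of $\varphi$ are the numbers $(S^j\varphi)(0)$. So Lemma C.4 gives $\|\varphi\|\lesssim N(\varphi)$ whenever $\deg\varphi<T$.

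Apply this bound, and also Lemma C.4(i), to the $d$ coordinates of $\sum_kg_k\zeta^k$ and their shifts. We obtain
$$
\sigma\gtrsim\|g\|,\qquad \|U_{j+1}\|\lesssim\|U_j\|\quad(0\le j\le T-2).\tag{11}
$$
By Assumption 1, the convex hull of the $z_i$ avoids the origin. Hence $\|g\|\gtrsim1$, and $-\dot{\mathcal L}\ge\nu^2\sigma^2\gtrsim\nu^2$. The tame function $\nu^2$ is thus integrable, so it tends to zero. Every $f_i$ therefore tends to $+\infty$, and $\mathcal L\to0$.

Lemma C.1 now applies. By (11), it remains to prove that $\|U_1\|=o(\sigma)$.

**Step 2: the Arnoldi basis.** Let $Y_0:=\mathbb R^m$ and $Y_{j+1}:=Y_j'$. For $0\le j\le T-1$, put
$$
P_j:=P_{Y_j},\qquad\beta_j:=\|c_{Y_j}\|,\qquad e_j:=c_{Y_j}/\beta_j .
$$
By Lemma C.3(c), the $e_j$ are orthonormal, and
$$
A^\top e_j\in\beta_{j+1}e_{j+1}+\operatorname{span}(e_0,\dots,e_j)\qquad(j\le T-2).\tag{12}
$$
In particular, the columns of $U_1$ lie in $\operatorname{span}(e_0,\dots,e_{T-2})$.

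Let $p$ be the first index in $\{1,\dots,T-1\}$ with $\beta_p=o(\rho)$. If there is none, let $p:=T$. By Lemma A.2(a), $\beta_j\gtrsim\rho$ for $1\le j<p$.

**Step 3: the end of the chain.** We claim that
$$
\|P_{p-1}U_1\|=o(\sigma).\tag{13}
$$
If $p=T$, the left side is zero. Suppose that $p<T$. Lemma C.3(a) gives $\|P_pB\|\le\beta_p=o(\rho)$, while $\|B\|\asymp\rho$. The alignment in (4) then gives $\|P_pU_0\|=o(\sigma)$. By (12),
$$
P_pU_0=P_pA^\top U_1=P_pA^\top P_{p-1}U_1 .
$$
Let $Y:=Y_{p-1}$. Again by (12), each column of $P_{p-1}U_1$ equals $\psi(A_Y^\top)c_Y$ for some $\psi$ of degree less than $T-p$. Also $\dim Y=m-p+1>(T-p)(T-1)$. So Lemma C.4(i) applies with $D=T-p$ and $\varphi(\zeta)=\zeta\psi(\zeta)$. It gives $\|P_{p-1}U_1\|\lesssim\|P_pU_0\|$, which proves (13).

**Step 4: the rest of the chain.** For $1\le j<p$, equation (12) gives
$$
e_j^\top U_0=\beta_j\,e_{j-1}^\top U_1+e_j^\top A^\top P_jU_1 .
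$$
Since $\beta_j\gtrsim\rho\ge\|A\|$, it follows that
$$
\|P_{j-1}U_1\|\lesssim\sigma/\rho+\|P_jU_1\| .
$$
Start from (13) and take $j=p-1,\dots,1$. Since $\rho\to\infty$, we obtain $\|U_1\|=o(\sigma)$. ∎

### C.6 General Position and Proof of Corollary 3.3

**General position.** Suppose that $p_*>1$ and that the inputs have a joint density. Let $\tilde z_i\in\mathbb R^{d'}$, with $d'=d(p_*-1)$, be the restriction of $z_i$ to the lags $k>k_*$. Almost surely, any $d'$ or fewer of these vectors are linearly independent. This holds simultaneously for all labels and all prefix lengths.

The $\tilde z_i$ are not separable, so some convex combination of them is zero. Its support has more than $d'$ elements, and hence spans $\mathbb R^{d'}$. If $\langle u,\tilde z_i\rangle\ge0$ for all $i$, then equality holds on this support, so $u=0$. This is Assumption 3.

**Proof of Corollary 3.3.** (a) The $n$ prefixes of length $T-1$ are almost surely linearly independent. So Assumption 1 holds and $k_*\ge1$. By Theorem 3.1, $\bar w$ is a unit vector with $\bar w_0=0$. Its output on a test sequence is therefore standard Gaussian and independent of the label. Dominated convergence gives the claim.

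(b) Assumptions 1 and 3 hold almost surely, and $p_*\le p$. By Theorem 3.2, $\bar w$ is a linear classifier on the first $p$ tokens with no training error. This class has VC dimension $dp$. The claim is the bound for consistent classifiers of Blumer et al. (1989). ∎

## Appendix D: Proofs for Section 4

**Proof of Proposition 4.2.** Consider
$$
F(G):=\|G\cdot\theta\|^2+2\lambda\log|\det G| .
$$
The matrix $O(\theta):=[c,A^\top c,\dots,(A^\top)^{m-1}c]$ is invertible, and $O(G\cdot\theta)=G^{-\top}O(\theta)$. Hence
$$
\|G^{-1}\|_{\rm op}\le C\big(1+\|G\cdot\theta\|\big)^m,
$$
with $C$ independent of $G$.

Since $|\det G|\ge\|G^{-1}\|_{\rm op}^{-m}$, the norm $\|G\cdot\theta\|$ is bounded on each sublevel set of $F$. So $\|G^{-1}\|_{\rm op}$ and $|\det G|$ are bounded there, and therefore so is $\|G\|_{\rm op}$. Thus the sublevel sets are compact, and $F$ has a minimizer $G$.

Differentiate $F(e^{\epsilon X}G)$ at $\epsilon=0$ and use (1). This gives $\operatorname{tr}\big(X(\lambda I-\Lambda(G\cdot\theta))\big)=0$ for every symmetric $X$. ∎

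## Appendix E: Proofs for Section 5

Theorem 5.1 follows from Lemma C.2 and the next two lemmas.

**Lemma E.1** (An unstable direction). *Suppose that $\mathcal L\to0$ and $\liminf\eta(A_t)>0$. If $(\star)$ fails, then*
$$
\lambda_{\max}\big(-\nabla^2\mathcal L(\theta_t)\big)\gtrsim\dot\rho .\tag{14}
$$

*Proof.* By Lemma A.2(a), $\|U_j\|\gtrsim\sigma$ for some $j\ge1$. So there are unit vectors $u\in\mathbb R^m$ and $b\in\mathbb R^d$ such that
$$
\varphi(\zeta):=\sum_{j=0}^{T-2}\big(u^\top U_{j+1}b\big)\zeta^j
$$
satisfies $\|\varphi\|\gtrsim\sigma$.

Let $V$ be the span of the columns of $A^kB$ for $k<T$. Let $W$ be the span of $(A^\top)^kc$ for $k<T$. The matrix $(I-P_V)\varphi(A)(I-P_W)$ differs from $\varphi(A)$ by a matrix of rank at most $(d+1)T$. Its operator norm is therefore at least $\eta(A)\|\varphi\|$. Hence there are unit vectors $v\perp V$ and $v'\perp W$ with $v^\top\varphi(A)v'\gtrsim\sigma$.

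Consider $\theta^\epsilon:=(A+\epsilon uv^\top,\ B+\epsilon v'b^\top,\ c)$. For $k<T$, we have $(A+\epsilon uv^\top)^kB=A^kB$ and $c^\top A^kv'=0$. So, as $\epsilon\to0$ at a fixed time,
$$
w_k(\theta^\epsilon)=w_k(\theta)+\epsilon^2\sum_{i+j=k-1}(c^\top A^iu)(v^\top A^jv')\,b+O(\epsilon^3).
$$
It follows that
$$
\mathcal L(\theta^\epsilon)=\mathcal L(\theta)-\epsilon^2\nu\,v^\top\varphi(A)v'+O(\epsilon^3).
$$
Since $\nu\sigma\asymp\dot\rho$ by (4), this proves (14). ∎

The next proof starts with a standard invariant-cone argument. That argument controls nearby trajectories only within a shrinking neighborhood, so leaving the neighborhood is not yet a contradiction. We finish by showing that tame trajectories are too smooth to separate so quickly.

**Lemma E.2** (Unstable trajectories are rare). *The set of $\theta_0$ for which $\mathcal L\to0$ and (14) holds has Lebesgue measure zero.*

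*Proof.* We use the time $s:=\log\log t$, and write primes for $d/ds$. Put $\epsilon:=1/(T+2)$ and $K:=3T+2$. Fix an integer $k$ with $k\epsilon/2>K+1$.

**Step 1: uniform smoothness.** Along any trajectory in the set, (5) gives $\|\theta\|=o(e^s)$. Repeated use of Lemma A.2(b) gives $\|d^k\theta/ds^k\|=o(e^s)$. So the set is the union over $j\in\mathbb N$ of its subsets $E_j$ on which
$$
\|d^k\theta/ds^k\|\le e^s\qquad\text{for all }s\ge j.\tag{15}
$$
Suppose that some $E_j$ has positive outer measure. Choose $\theta_0\in E_j$ at which $E_j$ has outer density one, and let $\theta$ be its trajectory.

**Step 2: an expanding cone.** Let $H:=-(t\log t)\nabla^2\mathcal L(\theta)$. By (14), (5) and Lemma A.2(b),
$$
\lambda_{\max}(H)\gtrsim\rho'\asymp\rho=e^{(1/\kappa+o(1))s},\qquad\text{where }1/\kappa>\epsilon .
$$
Each ordered eigenvalue of $e^{-\epsilon s}H$ has a limit in $[-\infty,\infty]$. Choose $\omega_0\in[1,2]$ different from all these limits, and put $\omega:=\omega_0e^{\epsilon s}$. The distance from $\omega$ to the spectrum of $H$ then tends to infinity.

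The matrix $\Sigma:=\operatorname{sign}(H-\omega I)$ is symmetric, orthogonal and tame. It has the eigenvalue $+1$. By Lemma A.2(b), $\Sigma'\to0$.

Let $\theta+\Delta$ be another trajectory. On the ball of radius $e^{-Ks}$ about $\theta$, each $f_i$ changes by $O(\rho^Te^{-Ks})=o(1)$. So $\|\nabla^3\mathcal L\|\lesssim\rho^{3T}\mathcal L(\theta)$ on this ball. By (5), we eventually have $\rho\le e^s$ and $(t\log t)\mathcal L(\theta)\le e^s$. Thus, whenever $\|\Delta\|\le e^{-Ks}$,
$$
\|\Delta'-H\Delta\|\lesssim e^{(3T+1)s}\|\Delta\|^2\le e^{-s}\|\Delta\| .
$$

Put $Q:=\langle\Sigma\Delta,\Delta\rangle$, and note that $\Sigma H=\omega\Sigma+|H-\omega I|$. We obtain a time $s_0\ge j$, depending only on $\theta_0$, such that
$$
Q'\ge2\omega Q+\|\Delta\|^2\qquad\text{whenever }s\ge s_0\text{ and }\|\Delta\|\le e^{-Ks}.\tag{16}
$$

The flow up to time $s_0$ is a local diffeomorphism, and $\{Q>0\}$ is a nonempty open cone. By the density property, we can therefore start the second trajectory in $E_j$, arbitrarily close to $\theta_0$, with $Q(s_0)>0$.

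By (16), $Q$ is increasing as long as $\|\Delta\|\le e^{-Ks}$. Since $Q\le\|\Delta\|^2$, there is a first time $s_1>s_0$ with $\|\Delta(s_1)\|=e^{-Ks_1}$. By continuous dependence on the initialization, $s_1$ can be made arbitrarily large.

**Step 3: contradiction.** Let $\delta:=e^{-\epsilon s_1/2}$ and $I:=[s_1-2\delta,\,s_1-\delta]$. For large $s_1$, inequality (16) gives
$$
\int_I\|\Delta\|^2\,ds\le Q(s_1-\delta)\le Q(s_1)\exp\big(-2\delta e^{\epsilon(s_1-\delta)}\big)\le e^{-1/\delta}.
$$
Both trajectories satisfy (15). By Taylor's theorem, on $[s_1-2\delta,s_1]$ the function $\Delta$ differs by $O(e^{s_1}\delta^k)$ from a polynomial $\pi$ of degree less than $k$.

After rescaling the interval, equivalence of norms on such polynomials gives
$$
\|\pi(s_1)\|^2\le C_k\,\delta^{-1}\int_I\|\pi\|^2\,ds .
$$
Combining these estimates, we get
$$
e^{-Ks_1}=\|\Delta(s_1)\|\le C_k'\Big(\delta^{-1/2}e^{-1/(2\delta)}+e^{(1-k\epsilon/2)s_1}\Big),
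$$
where $C_k'$ depends only on $k$. Since $k\epsilon/2>K+1$, this fails for large $s_1$. Hence every $E_j$ has measure zero. ∎
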